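\documentclass[11pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{thrm}{Theorem}[section]
\newtheorem{prpstn}[thrm]{Proposition}
\newtheorem{lmm}[thrm]{Lemma}
\newtheorem{crllr}[thrm]{Corollary}
\theoremstyle{definition}
\newtheorem{dfntn}[thrm]{Definition}
\newtheorem{rmrk}[thrm]{Remark}
\DeclareMathOperator{\osc}{osc}
\newcommand{\Yf}{Y^{\mathrm f}}
\newcommand{\yf}{y^{\mathrm f}}
\newcommand{\one}{\mathbf e}
\newcommand{\A}{\mathcal A}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\begin{document}

\title[State-constrained controllability of semilinear systems]{A criterion for state-constrained controllability of a class of semilinear reaction-diffusion systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask when an internal control can steer a semilinear parabolic system with Neumann conditions onto every positive free trajectory, in large time, while the state stays nonnegative. The systems are autonomous, cooperative, uniformly irreducible and in cascade form. Their $C^1$ nonlinearity is globally Lipschitz up to a common scalar term $h$ with $|sh'(s)-h(s)|\le Ks$. In dimension at least two, the property holds for every control region if and only if the stationary problem obeys a comparison principle and $\int_1^\infty s\,(s+h_+(s))^{-2}\,ds=\infty$. For the scalar nonlinearity $s\log^\alpha(1+s)$, $0<\alpha\le1$, and a non-dense control region, it holds exactly when $\alpha\le1/2$. We then find an equivalent of the minimal time for large constant data (of its logarithm if $\alpha=1/2$). For a spatially homogeneous scalar equation on an interval, controlled from an interior subinterval and satisfying the integral condition, we determine which trajectories can be reached from which data.
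\end{abstract}

\maketitle

\section{Introduction}

Let $\Omega\subset\mathbb R^d$ be a smooth bounded connected open set, with outward normal $\nu$, and let $\omega\subset\Omega$ be open and nonempty. For $T>0$, put $\Omega_T=(0,T)\times\Omega$ and $\omega_T=(0,T)\times\omega$. Given integers $1\le m\le n$, we consider
\begin{equation}\label{eq:sys}
\left\{\begin{array}{ll}
\partial_tY-D\Delta Y=F(x,Y)+BU\mathbf 1_\omega&\text{in }\Omega_T,\\
\partial_\nu Y=0&\text{on }(0,T)\times\partial\Omega,\\
Y(0,\cdot)=Y^0&\text{in }\Omega.
\end{array}\right.
\end{equation}
Here $Y=(y_1,\dots,y_n)$, $D=\operatorname{diag}(d_1,\dots,d_n)$ with $d_i>0$, and $BU=(u_1,\dots,u_m,0,\dots,0)$, so that only the first $m$ equations are controlled. The $y_i$ stand for densities. Our question is for which $F$ every positive free trajectory can be joined, from every nonnegative initial state, without any $y_i$ becoming negative.

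Loh\'eac, Tr\'elat and Zuazua \cite{LTZ} showed that the heat equation remains controllable under such a constraint, after a waiting time. For nonlinear equations, Pighin and Zuazua \cite{PZ} and Nu\~nez-Ch\'avez \cite{NC} treated two situations. In the first, the data are steady states joined by a path of steady states, which is followed by small steps; this ``staircase'' method is inspired by \cite{CT}. In the second, the equation is dissipative, so that free trajectories approach one another. For monostable and bistable equations with boundary control and constant targets, stationary barriers were found to be obstructions in \cite{PTZ,RZ,MRZ}. Particular coupled models are studied in \cite{AZ,TY}. Without constraints, small-time null controllability holds for nonlinearities that grow like $s\log^\alpha s$ if $\alpha<3/2$ \cite{FCZ}, and for the model terms $\pm s\log^\alpha(2+|s|)$ if $\alpha<2$ \cite{LB}.

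The closest work is that of Lissy and Moreau \cite{LM} on linear cooperative systems, where the steps of the staircase are non-constant free trajectories. In \cite[Section 5]{LM} they point out that this construction breaks down for a semilinear equation, even a scalar and globally Lipschitz one, because neighbouring trajectories can separate exponentially. They conjecture that this separation can destroy constrained controllability, and they describe the case of semilinear systems as largely open.

Our aim is a necessary and sufficient condition for a class that contains the scalar $C^1$ globally Lipschitz equations and their cooperative, uniformly irreducible, cascade counterparts. No dissipativity is assumed. The target may be unstable, unbounded, or tend to zero.

The proof rests on two ideas. First, we do not prescribe a path to the target. We lift the state above it and then remove a fixed small fraction of the state in each unit of time. By Harnack's inequality, the state cannot cross the target at one point without being relatively close to it everywhere, and local controllability then applies. Second, we prove that a crossing occurs by comparison with the target itself, run on a slightly modified clock. The total delay that this clock can accumulate leads to an integral condition on $F$.

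For this class and $d\ge2$, controllability from every $\omega$ is equivalent to the integral condition together with a stationary comparison principle (Theorem \ref{th:main}). The integral condition alone suffices for unbounded targets (Theorem \ref{th:unb}). It holds for all globally Lipschitz nonlinearities, and its threshold is the growth $s\sqrt{\log s}$. For scalar equations we also characterize the reachable pairs on an interval (Theorem \ref{th:1d}) and compute the minimal time for large data in a model case (Theorem \ref{th:time}). The results are stated in Section \ref{s:res} and proved in Sections \ref{s:main} to \ref{s:time}. Section \ref{s:disc} lists open problems.

\section{Main results}\label{s:res}

Inequalities between vectors are componentwise. A strict inequality between continuous functions holds for every component at every point of $\overline\Omega$. We write $\one=(1,\dots,1)$ and $r_+=\max(r,0)$, and $X$ is the set of continuous functions $Y>0$ on $\overline\Omega$. The following assumptions are in force throughout, for some constants $K,\kappa>0$.

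\begin{itemize}
\item[(H1)] $F_i(x,Y)=h(y_i)+G_i(x,Y)$, where $h\in C^1([0,\infty))$, $G\in C^1(\overline\Omega\times[0,\infty)^n)$, $h(0)=0$, $G(x,0)=0$, and
\[
|sh'(s)-h(s)|\le Ks,\qquad|\partial_{y_j}G_i|\le K .
\]
\item[(H2)] $\partial_{y_j}G_i\ge0$ for $i\ne j$, and $\partial_{y_j}G_i\ge\kappa$ for every edge $j\to i$, $j\neq i$, of some strongly connected directed graph on $\{1,\dots,n\}$.
\item[(H3)] For each $i>m$ there is $p(i)<i$ such that $\partial_{y_{p(i)}}G_i\ge\kappa$ and $\partial_{y_{p(i)}}G_k=0$ for all $k>i$.
\end{itemize}

The globally Lipschitz case is $h=0$. Assumption (H1) also allows $h(s)=\pm s\log^\alpha(1+s)$ for $0<\alpha\le1$. Assumptions (H2) and (H3) are void if $n=1$. The cascade condition (H3) is void if $m=n$, follows from (H2) if $m=n-1$, and allows a single control for tridiagonal systems of any size.

\subsection{Results on state-constrained controllability}

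\begin{dfntn}
An \emph{admissible trajectory} is a bounded weak solution $Y\ge0$ of \eqref{eq:sys} with $U\in L^\infty(\omega_T)^m$. A \emph{target} $\Yf$ is the solution with $U=0$ issued from a nonzero, nonnegative datum in $L^\infty(\Omega)^n$. It is \emph{reachable from $Y^0$} if some admissible trajectory issued from $Y^0$ satisfies $Y(T)=\Yf(T)$ for some $T>0$. System \eqref{eq:sys} is \emph{controllable with nonnegative state} if every target is reachable from every nonnegative $Y^0\in L^\infty(\Omega)^n$.
\end{dfntn}

Consider positive functions in $C^2(\overline\Omega)^n$ with zero normal derivative. We call such a function $V$ a \emph{stationary supersolution} if $D\Delta V+F(x,V)\le0$, and such a function $W$ a \emph{strict stationary subsolution} if $D\Delta W+F(x,W)>0$. Our two conditions are
\begin{gather}
W\le V\ \text{ for every strict stationary subsolution $W$ and stationary supersolution $V$},\tag{C}\label{C}\\
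\int_1^\infty\frac{s\,ds}{(s+h_+(s))^2}=+\infty.\tag{I}\label{I}
\end{gather}

\begin{thrm}[Characterization]\label{th:main}
Assume {\rm(H1)--(H3)}.
\begin{enumerate}
\item If \eqref{C} and \eqref{I} hold, then \eqref{eq:sys} is controllable with nonnegative state for every $\omega$.
\item If \eqref{I} fails and $\Omega\setminus\overline\omega\ne\emptyset$, then each target is unreachable from $R\one$ for all large $R$.
\item If \eqref{C} fails and $d\ge2$, then each point of $\Omega$ has a neighbourhood $\omega_0$ such that \eqref{eq:sys} is not controllable with nonnegative state when $\omega\subset\omega_0$.
\end{enumerate}
Thus, for $d\ge2$, controllability with nonnegative state holds for every $\omega$ if and only if \eqref{C} and \eqref{I} hold.
\end{thrm}

\begin{thrm}[Unbounded targets]\label{th:unb}
Assume {\rm(H1)--(H3)} and \eqref{I}. For every $\omega$, every unbounded target is reachable from every nonnegative $Y^0\in L^\infty(\Omega)^n$.
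\end{thrm}

When $F$ does not depend on $x$, the criterion involves neither $\Omega$ nor $D$.

\begin{crllr}\label{cor}
Assume {\rm(H1)--(H3)} and $F=F(Y)$. Then \eqref{C} is equivalent to
\begin{equation}\label{eq:alg}
\forall\xi,\xi'\in(0,\infty)^n,\qquad F(\xi)\le0<F(\xi')\ \Longrightarrow\ \xi'\le\xi .
\end{equation}
For $n=1$ this means that $\{s>0:F(s)>0\}=(0,s_*)$ for some $s_*\in[0,\infty]$. In particular, if $\Omega\setminus\overline\omega\neq\emptyset$ and $0<\alpha\le1$, then in any dimension the equation
\begin{equation}\label{eq:model}
\partial_ty-\Delta y=y\log^\alpha(1+y)+u\mathbf 1_\omega
\end{equation}
is controllable with nonnegative state if and only if $\alpha\le1/2$.
\end{crllr}

\begin{proof}
Condition \eqref{eq:alg} is \eqref{C} for constant functions. Conversely, given $V$ and $W$, put $\xi_i=\min v_i$ and $\xi_i'=\max w_i$. At a maximum point of $w_i$ we have $\Delta w_i\le0$; on the boundary this follows from the Neumann condition. By (H2), $F(\xi')>0$. In the same way $F(\xi)\le0$, so \eqref{eq:alg} gives $W\le\xi'\le\xi\le V$. For \eqref{eq:model}, $s_*=\infty$ and \eqref{I} reads $\int^\infty ds/(s\log^{2\alpha}s)=\infty$.
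\end{proof}

\begin{rmrk}
These results answer the question of \cite{LM} within our class. If $F$ is globally Lipschitz, \eqref{I} holds, so a failure of controllability always comes with a stationary obstruction. For instance, every scalar $F(y)$ that is positive on $(0,\infty)$ and has bounded derivative gives controllability, however its trajectories separate. Separation alone does cause failure for \eqref{eq:model} with $1/2<\alpha\le1$. There, \eqref{C} holds and all free solutions are global.
\end{rmrk}

\begin{rmrk}
Irreducibility cannot be dropped. The reducible linear example of \cite[Remark 2.11]{LM} satisfies all our other assumptions, up to the order of the components, as well as \eqref{C} and \eqref{I}. It is not controllable with nonnegative state. The change of unknown $Y\mapsto e^{t}Y$ preserves this failure and makes the eigenvalues of the coupling matrix nonnegative, so \cite[Theorem 2.6]{LM} also needs an additional hypothesis. Our proofs use no result of \cite{LM}.
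\end{rmrk}

On an interval we can fix $\omega$, drop \eqref{C}, and decide each pair of data. Let $n=1$, $\Omega=(0,l)$ and $\omega=(a,b)$ with $0<a<b<l$. Let $\underline y$ be the solution of the free equation on $(0,a)\cup(b,l)$ with initial datum $y^0$, Neumann conditions at $0$ and $l$, and $\underline y=0$ at $a$ and $b$. We extend it by zero to $\omega$.

\begin{thrm}[One-dimensional case]\label{th:1d}
In this setting, let $F=f(y)$ satisfy {\rm(H1)}, let $y^0\ge0$ be bounded, and let $\yf$ be a target. Assume that \eqref{I} holds or that $\yf$ is bounded. Then $\yf$ is reachable from $y^0$ if and only if $\underline y(T)\le\yf(T)$ for some $T>0$.
\end{thrm}

Criteria of this type were obtained in \cite{PTZ,RZ} for constant targets of monostable and bistable equations, with boundary control and the constraint $0\le y\le1$. In Theorem \ref{th:1d}, $f$ may change sign any number of times and the target need not be constant or stationary.

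\subsection{Minimal time}

Let $\bar T(y^0,\yf)$ be the infimum of the times at which an admissible trajectory issued from $y^0$ meets $\yf$. If $\Omega\setminus\overline\omega\ne\emptyset$, set
\[
\mu=\min\Big\{\int_\Omega|\nabla\psi|^2\ :\ \psi\in H^1(\Omega),\ \psi=0\text{ a.e. in }\omega,\ \|\psi\|_{L^2}=1\Big\}\in(0,\infty).
\]

\begin{thrm}\label{th:time}
Consider \eqref{eq:model} with $\Omega\setminus\overline\omega\ne\emptyset$, and fix a target with $\yf(0)\in X$. As the constant initial datum $R$ tends to $+\infty$,
\begin{align*}
\bar T(R,\yf)&\sim\frac1{1-\alpha}\left(\frac{1-2\alpha}{(1-\alpha)\mu}\,(\log R)^{1-\alpha}\right)^{\frac{1-\alpha}{1-2\alpha}}&&\text{if }0<\alpha<\tfrac12,\\
\log\bar T(R,\yf)&\sim\frac{\sqrt{\log R}}{\mu}&&\text{if }\alpha=\tfrac12 .
\end{align*}
\end{thrm}

\section{Proofs of Theorems \ref{th:main} and \ref{th:unb}}\label{s:main}

All parabolic problems in this section carry Neumann conditions. For $Y\in X$, the numbers $\max Y$ and $\min Y$ are taken over all components and all points, and
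\[
\osc Y=\log(\max Y/\min Y).
\]
Put $g(z)=e^{-z}h(e^z)$. By (H1), $g$ is $C^1$, $|g'|\le K$, and $g$ is bounded on every half-line $(-\infty,z_0]$. Condition \eqref{I} becomes
\begin{equation}\label{eq:Ig}
\int_0^\infty\frac{dz}{(1+g_+(z))^2}=+\infty .
\end{equation}

For $\delta\in[0,1]$, let $\Phi_t^\delta$ be the semiflow of the damped system
\[
\partial_tY-D\Delta Y=F(x,Y)-\delta Y,
\]
and let $\Phi_t=\Phi_t^0$. We use the following standard facts \cite{Henry,Smith}. The parabolic comparison principle holds, so $\Phi_t^\delta$ preserves order and $\Phi_t^\delta\le\Phi_t$. Solutions are classical on $\overline\Omega$ for $t>0$. Bounded trajectories issued from continuous data are relatively compact in $C(\overline\Omega)^n$. With $K_1=nK+1$, the function $e^{z(t)}\one$ is a supersolution if $z'=g(z)+K_1$ and a subsolution if $z'=g(z)-K_1$. In particular, solutions are global.

Let $\A_L$ be the convex set of matrices $(a_{ij})$ with $|a_{ij}|\le L$ whose off-diagonal entries satisfy the conditions imposed on $(\partial_{y_j}G_i)$ in (H2) and (H3). We begin with the linear systems
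\begin{equation}\label{eq:lin}
\partial_tZ-D\Delta Z=A(t,x)Z+BU\mathbf 1_\omega,\qquad A\text{ measurable with values in }\A_L .
\end{equation}

\begin{lmm}[Harnack inequality]\label{l:har}
Let $\tau>0$ and $U=0$. There is $C$, depending on $L$ and $\tau$ but not on $A$, such that the nonnegative solutions of \eqref{eq:lin} satisfy
\[
C^{-1}\|Z(0)\|_{L^1}\le z_i(\tau,x)\le C\|Z(0)\|_{L^1}\qquad\text{for all }i\text{ and }x .
\]
For solutions of any sign and $0<t\le1$, also when $A$ is replaced by its transpose,
\begin{equation}\label{eq:smooth}
\|Z(t)\|_{L^\infty}\le C\|Z(0)\|_{L^\infty},\qquad\|Z(t)\|_{L^\infty}\le Ct^{-d/4}\|Z(0)\|_{L^2}.
\end{equation}
\end{lmm}

\begin{proof}
Let $A_+$ have all entries equal to $L$. Let $A_-$ have entries $-L$ on the diagonal, $\kappa$ on the edges of the graph of (H2), and $0$ elsewhere. By comparison, $|Z(t)|\le e^{t(D\Delta+A_+)}|Z(0)|$ componentwise, and $Z(t)\ge e^{t(D\Delta+A_-)}Z(0)$ if $Z(0)\ge0$. Expand these semigroups in Dyson--Phillips series with respect to the nonnegative matrices $A_\pm+LI_n$. The $(i,j)$ entry of $e^{t(D\Delta+A_\pm)}$ is then the integral of $e^{\sigma\Delta}$ against a positive measure on $t\min d_k\le\sigma\le t\max d_k$. Its mass is $(e^{tA_\pm})_{ij}$, which is positive because the graph is strongly connected. The Neumann heat kernel is continuous and positive on $(0,\infty)\times\overline\Omega\times\overline\Omega$, and is $O(\sigma^{-d/2})$ as $\sigma\to0$. All the estimates follow.
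\end{proof}

On bounded time intervals, a target solves \eqref{eq:lin} with $U=0$ for some $L$. Hence $\Yf(t)\in X$ for $t>0$.

Since $F$ may be superlinear, we need estimates that do not depend on the size of the state. We say that $Y$ \emph{lies in the tube $(\zeta,H)$} on a time interval if $\zeta'=g(\zeta)$ and $|\log y_i(t,x)-\zeta(t)|\le H$ there, for all $i$ and $x$. We have $h'(s)=g(\log s)+g'(\log s)$. So if $Y$ and $\bar Y$ lie in the same tube, integrating the Jacobian of $F$ along the segment between them gives
\begin{equation}\label{eq:tube}
F(x,Y)-F(x,\bar Y)=\big(g(\zeta)I_n+A\big)(Y-\bar Y),\qquad A\in\A_{K(H+2)} .
\end{equation}
The large term $g(\zeta)I_n$ disappears from the equation for $e^{-\zeta}(Y-\bar Y)$.

\begin{lmm}\label{l:osc}
There is $H_0$ such that, for all $P\in X$ and $\delta\in[0,1]$:
\begin{enumerate}
\item on $[0,1]$, $\Phi_t^\delta P$ lies in the tube $\big(\zeta,e^K(\osc P+K_1)\big)$, where $\zeta(0)=\log\max P$;
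\item $\osc\Phi_1^\delta P\le H_0+\frac12\osc P$.
\end{enumerate}
Consequently $\sup_{t\ge0}\osc\Phi_t^\delta P\le C(1+\osc P)$.
\end{lmm}

\begin{proof}
Let $Y(t)=\Phi_t^\delta P$. Solve $z_\pm'=g(z_\pm)\pm K_1$ with $z_+(0)=\log\max P$ and $z_-(0)=\log\min P$. Then $z_-\le\log y_i\le z_+$, and Gronwall's lemma gives (1).

Next, $e^{-\zeta}Y$ solves a linear system with matrix $\tilde A+\operatorname{diag}(b_i)$, where
\[
\tilde A=\int_0^1\partial_YG(x,rY)\,dr-\delta I_n\in\A_{K+1},\qquad b_i=g(\log y_i)-g(\zeta).
\]
By (1), $|b_i|\le M:=Ke^K(\osc P+K_1)$ on $[0,1]$. Let $Z$ solve the system with matrix $\tilde A$ and the same initial datum. Then $e^{-Mt}Z\le e^{-\zeta}Y\le e^{Mt}Z$, and Lemma \ref{l:har} gives $\osc Y(\tau)\le C_\tau+2M\tau$ for $0<\tau\le1$. Take $\tau=1/N$ with an integer $N\ge4Ke^K$. Then $\osc Y(\tau)\le C+\frac12\osc P$, and $N$ iterations give (2).
\end{proof}

The next proposition combines two known arguments: the elimination of observations in cascade systems \cite{GT} and the construction of bounded controls \cite{FCZ}. We give the proof because we need Neumann conditions and uniformity in $A$.

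\begin{prpstn}[Control cost]\label{p:cost}
There is $C$, depending on $L$ but not on $A$, such that every $Z^0\in L^\infty(\Omega)^n$ can be steered to $Z(1)=0$ in \eqref{eq:lin} with $\|U\|_{L^\infty}+\|Z\|_{L^\infty}\le C\|Z^0\|_{L^\infty}$.
\end{prpstn}

\begin{proof}
By the Hahn--Banach theorem and \eqref{eq:smooth}, it suffices to prove
\begin{equation}\label{eq:obs}
\|\varphi(0)\|_{L^2}\le C\|B^*\varphi\|_{L^1((0,1)\times\omega)}
\end{equation}
for the solutions of $-\partial_t\varphi-D\Delta\varphi=A^*\varphi$ with $\varphi(1)\in L^2$. Choose nonempty open sets $O_n\Subset O_{n-1}\Subset\dots\Subset O_m\subset\omega$, and put $\theta(t)=1/(t(1-t))$.

We use the Carleman estimate with Neumann conditions \cite{FI}, \cite[Lemma 1]{FGGP}, with its parameter $\lambda$ fixed large. It provides a positive $\beta\in C^2(\overline\Omega)$ with $\max\beta\le\frac32\min\beta$ such that, for all large $s$ and $\rho=e^{-2s\beta\theta}$,
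\begin{multline*}
\iint\rho\Big(\frac{|\partial_tq|^2+|\Delta q|^2}{s\theta}+s\theta|\nabla q|^2+(s\theta)^3q^2\Big)\\
\le C\iint\rho\,|\partial_tq+d_j\Delta q|^2+C\int_0^1\!\!\int_{O_n}\rho\,(s\theta)^3q^2
\end{multline*}
whenever $\partial_\nu q=0$. Apply it to each $\varphi_j$, sum, and fix $s$ large enough to absorb the coupling terms. Let $J$ be the sum of the left-hand sides. We obtain, for $i=n$ and $k=3$,
\begin{equation}\label{eq:ind}
J\le C\sum_{j\le i}\int_0^1\!\!\int_{O_i}\rho\,\theta^k\varphi_j^2 .
\end{equation}

Suppose that \eqref{eq:ind} holds for some $i>m$ and $k\ge3$. By (H3), with $p=p(i)$,
\[
a_{ip}\varphi_i=-\partial_t\varphi_p-d_p\Delta\varphi_p-\sum_{j<i}a_{jp}\varphi_j,\qquad a_{ip}\ge\kappa .
\]
Multiply by $\chi\rho\theta^k\varphi_i$, where $0\le\chi\in C_c^\infty(O_{i-1})$ equals $1$ on $O_i$, and move the derivatives off $\varphi_p$. Since
\[
|(\partial_t-d_p\Delta)(\chi\rho\theta^k\varphi_i)|\le C\rho\theta^k\big(|\partial_t\varphi_i|+|\Delta\varphi_i|+\theta|\nabla\varphi_i|+\theta^2|\varphi_i|\big),
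\]
Young's inequality gives, for every $\varepsilon>0$,
\[
\int_0^1\!\!\int_{O_i}\rho\theta^k\varphi_i^2\le\varepsilon J+C_\varepsilon\sum_{j<i}\int_0^1\!\!\int_{O_{i-1}}\rho\theta^{2k+1}\varphi_j^2 .
\]
So \eqref{eq:ind} holds with $(i-1,2k+1)$ in place of $(i,k)$. By induction it holds for $i=m$ and some $k$.

Finally, fix $t\in(0,1)$ and let $r=1/(8\theta(t))$. On $[t,t+r]$ we have $\theta\le\frac87\theta(t)$. By \eqref{eq:smooth},
\[
\|\varphi(t)\|_{L^\infty}^2\le Cr^{-1-d/2}\int_{t+r/2}^{t+r}\|\varphi\|_{L^2}^2\le C\theta(t)^{1+d/2}e^{\frac{16}7s\theta(t)\max\beta}J .
\]
As $\frac87\cdot\frac32<2$, this gives $\rho\theta^k|\varphi|\le CJ^{1/2}$. Then \eqref{eq:ind} yields $J^{1/2}\le C\|B^*\varphi\|_{L^1((0,1)\times\omega)}$. The energy estimate gives $\|\varphi(0)\|_{L^2}^2\le CJ$, and \eqref{eq:obs} follows.
\end{proof}

\begin{prpstn}[Local controllability in relative distance]\label{p:loc}
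For every $H$ there is $\eta>0$ with the following property. Let $\bar Y$ be an admissible trajectory that lies in a tube $(\zeta,H)$ on $[0,1]$, and let $\|Y^0-\bar Y(0)\|_{L^\infty}\le\eta\|\bar Y(0)\|_{L^\infty}$. Then some admissible trajectory issued from $Y^0$ satisfies $Y(1)=\bar Y(1)$.
\end{prpstn}

\begin{proof}
We look for $Y=\bar Y+e^\zeta Z$ with $Z$ in the closed convex set
\[
\mathcal K=\{Z\in L^2(\Omega_1)^n:|z_i|\le\tfrac12e^{-H}\text{ for all }i\}.
\]
For $Z\in\mathcal K$ we have $\frac12\bar Y\le Y\le\frac32\bar Y$, so \eqref{eq:tube} defines a matrix $A[Z]\in\A_{K(H+3)}$. The datum $Z^0=e^{-\zeta(0)}(Y^0-\bar Y(0))$ is bounded by $\eta e^H$.

Let $\mathcal S(Z)$ be the set of solutions of \eqref{eq:lin} with matrix $A[Z]$ that go from $Z^0$ to $0$ and obey the bound of Proposition \ref{p:cost}. It is nonempty and convex, and it is contained in $\mathcal K$ if $\eta$ is small in terms of $H$. By the Aubin--Lions lemma, all these sets lie in one compact subset of $L^2$. The graph of $\mathcal S$ is closed: if $Z_k\to Z$ in $L^2$, then along a subsequence $A[Z_k]\to A[Z]$ boundedly and almost everywhere, and the controls converge weakly-$*$. Kakutani's theorem gives $Z\in\mathcal S(Z)$, with a control $U$. Adding $e^\zeta U$ to the control of $\bar Y$ produces the required trajectory.
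\end{proof}

We now build the staircase. Its steps are multiplicative, and it is stopped when it first crosses the target.

\begin{prpstn}[Crossing implies capture]\label{p:cap}
For every $H$ there is $\delta\in(0,1]$ with the following property. Let $P,Q\in X$ satisfy $P\ge Q$, $\osc P\le H$ and $\osc Q\le H$. If $\Phi_N^\delta P\le\Phi_NQ$ for some integer $N\ge1$, then the target $\Phi_tQ$ is reachable from $P$ in time at most $N+1$.
\end{prpstn}

\begin{proof}
The constants $C$ and $\eta$ below depend on $H$, but not on $P$, $Q$, $k$, $\varepsilon$ or $\delta$. For $\varepsilon\in(0,1]$, define
\[
P_0=P,\qquad P_{k+1}=e^{-\varepsilon}\Phi_1P_k,\qquad Q_k=\Phi_kQ .
\]
Multiplication by a constant does not change $\osc$. By Lemma \ref{l:osc}, $\osc P_k$ and $\osc Q_k$ are at most $\max(H,2H_0)$. Hence the free and damped trajectories issued from these states lie in tubes of width $C$ on $[0,1]$.

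\emph{Step 1: the steps are admissible.} With no control, $P$ is sent to $e^\varepsilon P_1$ at time $1$. If $e^\varepsilon-1\le\eta$, Proposition \ref{p:loc} steers $e^\varepsilon P_k$ to $\Phi_1P_k=e^\varepsilon P_{k+1}$ in one unit of time. So an admissible trajectory passes through $e^\varepsilon P_k$ at each time $k\ge1$.

\emph{Step 2: a crossing occurs.} The functions $\Phi_tP_k$ and $\Phi_t^\delta P_k$ lie in the same tube $(\zeta,C)$. By \eqref{eq:tube}, their difference multiplied by $e^{-\zeta}$ solves a linear system with matrix in $\A_C$, zero initial datum and a source bounded by $C\delta$. Therefore $\Phi_1^\delta P_k\ge(1-C\delta)\Phi_1P_k$. Given $\varepsilon$, choose $\delta$ with $1-C\delta>e^{-\varepsilon}$. By induction, $P_k<\Phi_k^\delta P$ for $k\ge1$, so $P_N<Q_N$. Hence there is $k\in\{1,\dots,N\}$ with
\[
P_{k-1}\ge Q_{k-1}\qquad\text{and}\qquad P_k\not\ge Q_k .
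\]

\emph{Step 3: at the crossing, the state is close to the target.} For this $k$ we have $e^\varepsilon P_k\ge Q_k$, and some component of $P_k$ is smaller than that of $Q_k$ at some point. Thus $|\log\max P_k-\log\max Q_k|\le C$. The trajectories $\Phi_tP_{k-1}$ and $\Phi_tQ_{k-1}$ therefore lie in tubes $(\zeta_1,C)$ and $(\zeta_2,C)$ with $|\zeta_1(1)-\zeta_2(1)|\le C$. By Gronwall's lemma, applied backward in time, they lie in a common tube on $[0,1]$. Their difference is nonnegative, so \eqref{eq:tube} and Lemma \ref{l:har} give
\[
\max(e^\varepsilon P_k-Q_k)\le C\min(e^\varepsilon P_k-Q_k)\le C(e^\varepsilon-1)\max Q_k .
\]
Fix $\varepsilon$ so that also $C(e^\varepsilon-1)\le\eta$. Proposition \ref{p:loc} then steers $e^\varepsilon P_k$ to $Q_{k+1}$.
\end{proof}

To use this proposition we must first lift the state above the target. A large constant control does this; a similar device appears in \cite{LBS}.

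\begin{lmm}\label{l:up}
For every target $\Yf$ and every bounded $Y^0\ge0$, some admissible trajectory issued from $Y^0$ satisfies $Y(\tau)\in X$ and $Y(\tau)\ge\Yf(\tau)$ for some $\tau>0$.
\end{lmm}

\begin{proof}
Take $U=(\Lambda,0,\dots,0)$ with $\Lambda\ge\max(2,\|Y^0\|_{L^\infty})$. Then $0\le Y\le e^z\one$, where $z'=|g(0)|+K_1+Kz$ and $z(0)=\log\Lambda$. On $[0,1]$ we thus have $\log y_i\le C\log\Lambda$. Hence $h(y_i)\ge-C_0(\log\Lambda)\,y_i$, with $C_0$ independent of $\Lambda$.

Let $Z$ solve \eqref{eq:lin} with the matrix $A_-$ of the proof of Lemma \ref{l:har} (for $L=K$), the control $(1,0,\dots,0)$ and $Z(0)=0$. Then $Z(\tau)>0$ for $\tau>0$. By comparison, $Y(\tau)\ge\Lambda^{1-C_0\tau}Z(\tau)$ for $\tau\le1$. Fix $\tau\in(0,1]$ with $C_0\tau\le1/2$ and take $\Lambda$ large.
\end{proof}

The next lemma shows that a small damping can make up any time lag. This is where \eqref{I} enters. The argument is a sliding method in the spirit of \cite{BN}, carried out in the time variable.

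\begin{lmm}[Change of clock]\label{l:clock}
Let $P,Q\in X$ and $\delta\in(0,1]$. Assume that \eqref{I} holds or that $\Phi_tQ$ is bounded. If $\Phi_{t_0}^\delta P\le\Phi_{t_1}Q$ for some $t_0,t_1\ge0$, then $\Phi_t^\delta P\le\Phi_tQ$ for all large $t$.
\end{lmm}

\begin{proof}
Put $Y(t)=\Phi_tQ$ and $z(t)=\log\max Y(t)$. The function $g(z(t))$ is bounded below. This is clear if $Y$ is bounded. If $Y$ is unbounded, then $g(\sigma)>-nK$ for all $\sigma\ge z(0)$, since otherwise $e^\sigma\one$ would be a stationary supersolution above $Q$.

We claim that, for $t\ge1$ and some constant $C_*\ge2$,
\begin{equation}\label{eq:speed}
|\partial_ty_i(t,x)|\le v(t)\,y_i(t,x),\qquad\text{where }v(t)=C_*\big(1+g_+(z(t))\big).
\end{equation}
By Lemma \ref{l:osc}, $Y$ lies on $[t-1,t]$ in a tube $(\zeta,H)$ with $H$ independent of $t$. Both $\hat Y=e^{-\zeta}Y$ and $\partial_t\hat Y-D\Delta\hat Y$ are bounded there, uniformly in $t$. So $\partial_t\hat Y$ is bounded in $L^2((t-\frac34,t-\frac12)\times\Omega)$. Since $|(g\circ\zeta)'|\le K|g\circ\zeta|$, the function
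\[
e^{-\zeta}\partial_tY=\partial_t\hat Y+g(\zeta)\hat Y
\]
has norm at most $C(1+|g(\zeta(t))|)$ in that space. Differentiating the equation in time shows that it solves \eqref{eq:lin} with $U=0$ and $L=K(H+2)$. By \eqref{eq:smooth}, its supremum at time $t$ obeys a bound of the same form. As $|\zeta(t)-z(t)|\le H$ and $g(z(t))$ is bounded below, \eqref{eq:speed} follows.

Next, $\int_1^\infty dt/v(t)=\infty$. This is obvious if $Y$ is bounded. Otherwise $z$ is unbounded above, and \eqref{eq:speed} shows that $z$ is locally Lipschitz on $[1,\infty)$ with $|z'|\le v$. Hence
\[
\int_{z(1)}^{z(t)}\frac{d\sigma}{(1+g_+(\sigma))^2}\le C_*^2\int_1^t\frac{dt'}{v(t')},
\]
and \eqref{eq:Ig} applies.

Adding $1$ to both $t_0$ and $t_1$, we may assume $t_1\ge1$. Solve
\[
\tau'=1\pm\frac{\delta}{v(\tau)},\qquad\tau(t_0)=t_1,
\]
with the sign $+$ if $t_1\le t_0$ and $-$ otherwise. Then $\frac12\le\tau'\le\frac32$, so $\int^\infty dt/v(\tau(t))=\infty$. It follows that $\tau(t_*)=t_*$ for some $t_*\ge t_0$. By \eqref{eq:speed}, $\bar Y(t)=Y(\tau(t))$ satisfies
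\[
\partial_t\bar Y-D\Delta\bar Y-F(x,\bar Y)=(\tau'-1)(\partial_tY)(\tau)\ge-\delta\bar Y .
\]
By comparison, $\Phi_{t_*}^\delta P\le\bar Y(t_*)=\Phi_{t_*}Q$. This order persists at later times.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:unb} and of Theorem \ref{th:main}(1)]
By Lemma \ref{l:up} and a shift of time, we may assume that the initial state is $P\in X$ and that the target is $\Phi_tQ$, with $Q\in X$ and $P\ge Q$. Take $\delta$ from Proposition \ref{p:cap}. By that proposition and Lemma \ref{l:clock}, it is enough to find $t_0,t_1$ with
\begin{equation}\label{eq:goal}
\Phi_{t_0}^\delta P\le\Phi_{t_1}Q .
\end{equation}
If the target is unbounded, then so is $\min\Phi_tQ$, by Lemma \ref{l:osc}. Thus \eqref{eq:goal} holds with $t_0=0$, which proves Theorem \ref{th:unb}. If $\inf_t\max\Phi_t^\delta P=0$, then \eqref{eq:goal} holds with $t_1=0$. By Lemma \ref{l:osc} again, it remains to consider the case where \eqref{C} holds, $\Phi_tQ$ is bounded, and $\Phi_t^\delta P$ is bounded below by a positive constant.

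We take envelopes of trajectories, as is usual for monotone semiflows \cite{Smith}. Call $V\in X$ an \emph{upper state} if $\Phi_tV\le V$ for all $t\ge0$. Call $W\in X$ a \emph{lower state} if $\Phi_t^\delta W\ge W$ for all $t\ge0$. Then $\Phi_tV$ is nonincreasing in $t$, so $\Phi_1V$ is a stationary supersolution. Likewise $\Phi_t^\delta W$ is nondecreasing, so $\Phi_1^\delta W$ is a strict stationary subsolution, and so is $(1+\varepsilon)\Phi_1^\delta W$ for small $\varepsilon>0$. Hence \eqref{C} gives
\begin{equation}\label{eq:WV}
W<V\qquad\text{for every lower state $W$ and every upper state $V$}.
\end{equation}

Let $Y(t)=\Phi_t^\delta P$. Suppose first that $Y$ is bounded. Its limit set $\mathcal L\subset X$ is compact and $\Phi_t^\delta\mathcal L=\mathcal L$, so the pointwise maximum of $\mathcal L$ is a lower state. Suppose now that $Y$ is unbounded. Then $Y(T)\ge Y(0)$ for some $T>0$, and so $Y(t+T)\ge Y(t)$ for all $t$. The pointwise maxima $W_t=\max_{[t,t+T]}Y$ satisfy $\Phi_s^\delta W_t\ge W_{t+s}\ge W_t$ for $s\ge0$. They are lower states with arbitrarily large minimum.

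The same arguments apply to the target. If it is bounded below by a positive constant, the pointwise minimum of its limit set is an upper state. If not, then $\Phi_TQ\le Q$ for some $T>0$, and the minima over the windows $[t,t+T]$ are upper states with arbitrarily small maximum.

In all cases there exist both a lower and an upper state. So \eqref{eq:WV} excludes arbitrarily large lower states and arbitrarily small upper states. Both trajectories therefore stay between positive constants. Applying \eqref{eq:WV} to the envelopes of their limit sets gives \eqref{eq:goal} for large $t_0,t_1$.
\end{proof}

The negative results rest on the following lemma, which holds whatever the control.

\begin{lmm}\label{l:obst}
Let $\underline Y\in C^{1,2}([0,T]\times\overline\Omega)^n$ satisfy $\partial_\nu\underline Y=0$ and $\underline Y\le0$ in $\omega_T$. Assume that, for each $i$,
\[
\partial_t\underline y_i-d_i\Delta\underline y_i\le F_i(x,\underline Y_+)\qquad\text{wherever }\underline y_i>0 .
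\]
Then every admissible trajectory with $Y(0)\ge\underline Y(0)$ satisfies $Y\ge\underline Y$ on $[0,T]$.
\end{lmm}

\begin{proof}
Let $r_i=(\underline y_i-y_i)_+$. Since $Y\ge0$, the function $r_i$ vanishes in $\omega$ and wherever $\underline y_i\le0$. On $\{r_i>0\}$, (H2) gives $F_i(x,\underline Y_+)-F_i(x,Y)\le C\sum_jr_j$. Test the difference of the $i$th equations with $r_i$. The control term disappears, and $\frac d{dt}\sum_i\|r_i\|_{L^2}^2\le C\sum_i\|r_i\|_{L^2}^2$. Hence $r_i=0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}(2)]
The integral in \eqref{eq:Ig} converges and $g$ is Lipschitz, so $g(z)\to+\infty$ as $z\to+\infty$. Take a closed ball in $\Omega\setminus\overline\omega$, with centre $x_1$ and radius $r$. Put $\phi=1-|x-x_1|^2/r^2$ and $\psi=\phi_+^3$. Inside the ball,
\[
d_1\frac{\Delta\psi}\psi+K\log\psi=6d_1\frac{|\nabla\phi|^2}{\phi^2}+3d_1\frac{\Delta\phi}\phi+3K\log\phi
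\]
is bounded below. Moreover $g(z+\log\psi)\ge g(z)+K\log\psi$. So, for a large constant $C_1\ge K_1$, Lemma \ref{l:obst} applies to $\underline Y=(e^{z_-(t)}\psi,0,\dots,0)$ whenever $z_-'=g(z_-)-C_1$.

Choose $z_0\ge\log\|\Yf(0)\|_{L^\infty}$ such that $g\ge2C_1$ on $[z_0,\infty)$. Then $\Yf\le e^{z_+}\one$, where $z_+'=g(z_+)+C_1$ and $z_+(0)=z_0$. Let $z_-(0)=\log R>z_0$. If the target is reached from $R\one$ at time $T$, evaluation at $x_1$ gives $z_-(T)\le z_+(T)$. Thus $z_-$ and $z_+$ take a common value $Z$ at the same time. Equating the two travel times, we get
\[
\int_{z_0}^{\log R}\frac{dz}{g+C_1}=\int_{\log R}^Z\frac{2C_1\,dz}{g^2-C_1^2}\le3C_1\int_{\log R}^\infty\frac{dz}{g^2}.
\]
The left side is positive and increases with $R$, while the right side tends to $0$. This is impossible for large $R$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}(3)]
Let $V$ and $W$ violate \eqref{C}, and let $x_0\in\Omega$. There are an index $j$ and a point $x_1\ne x_0$ with $w_j(x_1)>v_j(x_1)$. Put $r=|x-x_0|$ and $\ell=\log(1/r)$. For $r<1$ and $d\ge2$,
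\[
-\Delta\sqrt\ell=\frac{d-2}{2r^2\ell^{1/2}}+\frac1{4r^2\ell^{3/2}}\ge\frac{\sqrt\ell}{4r^2\ell^2},
\]
and $r\ell\to0$ as $r\to0$. Let $\Gamma\ge0$ be $\sqrt\ell$ multiplied by a smooth cutoff that equals $1$ near $x_0$ and has small support. Let $M$ be a Lipschitz constant of $F(x,\cdot)$ on $[0,\max W]^n$, for the maximum norm. Then $-d_i\Delta\Gamma-M\Gamma\ge-C$ on $\overline\Omega\setminus\{x_0\}$.

Set $\underline Y=W-\varepsilon\Gamma\one$. Since $0\le W-\underline Y_+\le\varepsilon\Gamma\one$, we have away from $x_0$
\[
d_i\Delta\underline y_i+F_i(x,\underline Y_+)\ge d_i\Delta w_i+F_i(x,W)-C\varepsilon .
\]
Fix $\varepsilon>0$ so small that the right side is positive for all $i$ and that $\underline y_j(x_1)>v_j(x_1)$. Let $\omega_0\subset\Omega$ be a ball around $x_0$ on which $\varepsilon\Gamma>\max W$. Modify $\Gamma$ inside $\omega_0$ so that it becomes smooth and this inequality still holds.

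If $\omega\subset\omega_0$, Lemma \ref{l:obst} shows that every admissible trajectory issued from $W$ stays above $\underline Y$. The target issued from $V$ stays below $V$. The two never agree at $x_1$.
\end{proof}

\section{Proof of Theorem \ref{th:1d}}\label{s:1d}

After rescaling $x$, we may assume $d_1=1$. An admissible trajectory is nonnegative at $a$ and $b$, so it lies above $\underline y$ by comparison. The condition is therefore necessary. Assume now that $\underline y(T)\le\yf(T)$. This inequality then holds at all later times.

\emph{Step 1: getting below the target.} Let $y_\Lambda$ be the solution with the feedback $u=-\Lambda y$. It is nonnegative and nonincreasing in $\Lambda$. On bounded time intervals, the energy estimate bounds $\iint|\partial_xy_\Lambda|^2+\Lambda\iint\mathbf 1_\omega y_\Lambda^2$. The limit as $\Lambda\to\infty$ thus vanishes in $\omega$ and solves the Dirichlet problem outside. So $y_\Lambda(t)\to\underline y(t)$ in $L^2$ for almost every $t$, and we may assume that this holds at $t=T$.

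Since $\underline y(T)\ne\yf(T)$, Lemma \ref{l:har} gives $\Phi_1\underline y(T)<\yf(T+1)$. Take $\Lambda$ large and use a small positive constant control on $(T,T+1)$. By \eqref{eq:smooth}, we arrive at a state $P\in X$ with $P<Q:=\yf(T+1)$. We restart time there. If the target is unbounded, Theorem \ref{th:unb} concludes, so assume that it is bounded.

\emph{Step 2: targets that approach zero.} Suppose that $\Phi_{t_k}Q\to0$ uniformly for some times $t_k$. Fix a small constant control $\varepsilon>0$ that steers $0$, in time $1$, to a state strictly between $0$ and $Q$. Use no control until $t_k$, and then this control. For $k$ large, the state $P'$ at time $t_k+1$ satisfies
\[
Q':=\Phi_{t_k+1}Q\le P'\le Q .
\]
Hence $\Phi_{t_k+1}^\delta P'\le Q'$ for every $\delta$. Lemma \ref{l:clock} and Proposition \ref{p:cap}, applied to $P'$ and $Q'$, show that the target is reachable.

In the remaining case the target stays between two positive constants, by Lemma \ref{l:osc}. The equation is a gradient flow, so the limit points of bounded trajectories are steady states. Along some $t_k\to\infty$ we thus have $\Phi_{t_k}P\to V_0$ and $\Phi_{t_k}Q\to V$, with $0\le V_0\le V$ and $V>0$. It suffices to steer $P$ to $V$. Indeed, we can then wait at $V$ until a large $t_k$ and apply Proposition \ref{p:loc}.

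\emph{Step 3: a family of controlled steady states.} Extend $f$ to an odd function. Let $w_s$ solve $w''+f(w)=0$ with $w(0)=s$ and $w'(0)=0$. It is global, because $|f(w)|\le C(1+|w|)\log(2+|w|)$. With $c=(a+b)/2$, put
\[
\Sigma=\{s>0:w_s>0\text{ on }[0,c)\}.
\]
This set is closed in $(0,\infty)$, since a nontrivial solution has no double zero. Define $\tilde w_s$ and $\tilde\Sigma$ in the same way on $(c,l]$, starting from $x=l$.

Fix a smooth $\chi$ with values in $[0,1]$, equal to $1$ near $[0,a]\cup[b,l]$ and to $0$ near $c$. If $v$ is a positive classical solution of the free equation on $[0,c)\cup(c,l]$, with Neumann conditions at $0$ and $l$, then $\chi v+1-\chi$ is a positive admissible trajectory. For $(s,\tilde s)\in\Sigma\times\tilde\Sigma$, let $E(s,\tilde s)$ be the stationary one obtained from $w_s$ and $\tilde w_{\tilde s}$. Two positive $C^2$ stationary admissible trajectories that agree outside $\omega$ can be joined by linear interpolation in time. In particular $E(V(0),V(l))$ can be steered to $V$.

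We claim that $P$ can be steered to some $E(s,\tilde s)$ with $s\le V(0)$ and $\tilde s\le V(l)$. If $V_0\ne0$, then $V_0>0$. We reach it by Proposition \ref{p:loc}, and the claim follows.

If $V_0=0$, then $f'(0)\le0$, since otherwise small constants would be subsolutions. As $s\to0$, $w_s/s$ tends to $\cosh(\sqrt{-f'(0)}\,x)$, and similarly for $\tilde w_s$. So $\Sigma$ and $\tilde\Sigma$ contain an interval $(0,s_0]$. Let $\mu_0>0$ and $\psi>0$ be the principal Neumann eigenvalue and eigenfunction of $-\partial_{xx}+1-\chi$, normalized by $\mu_0\min\psi=2$. For small $\varepsilon$, the function $\varepsilon\psi$ is a supersolution of the equation with the feedback $u=(1-\chi)(\varepsilon-y)$, and $\varepsilon\psi\le\min(V,s_0)$. Wait until the state is below $\varepsilon\psi$ and switch on this feedback. The new equation is again a gradient flow. The state accumulates at one of its steady states $V_1$, and $0<V_1\le\varepsilon\psi$. We reach $V_1$ by Proposition \ref{p:loc}, and then $E(V_1(0),V_1(l))$ by interpolation. The claim is proved.

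\emph{Step 4: climbing the family.} By symmetry, it remains to steer $E(s,\tilde s)$ to $E(s',\tilde s)$ when $s<s'$ are in $\Sigma$. The set $\Sigma\cap[s,s']$ is compact. By Proposition \ref{p:loc}, there is $r>0$ such that we can move between any two of its points at distance at most $r$. Only finitely many gaps are longer than $r$. So it suffices to cross one gap $(s_1,s_2)$ upward, where $s_1,s_2\in\Sigma$ and $(s_1,s_2)\cap\Sigma=\emptyset$.

For $\sigma\in[s_1,s_2]$, the function $w_\sigma$ has a first zero $c_\sigma\le c$, and $c_{s_1}=c_{s_2}=c$. We have $w_\sigma'<0$ on $(0,c_\sigma]$. Indeed, a solution is symmetric about each of its critical points, so a second one before $c_\sigma$ would make $w_\sigma$ periodic and positive.

Let $\mathcal F$ be a primitive of $f$. The identity $\frac12w_\sigma'^2+\mathcal F(w_\sigma)=\mathcal F(\sigma)$, used for $w_{s_2}$, shows that $\mathcal F<\mathcal F(s_2)$ on $[0,s_2)$. It also shows that $w_\sigma$ takes a value $\xi\in[0,\sigma]$ at the point
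\[
x=c_\sigma-\int_0^\xi\frac{dw}{\sqrt{2(\mathcal F(\sigma)-\mathcal F(w))}} .
\]
This point is not to the right of the corresponding point for $s_2$. Hence $w_\sigma\le w_{s_2}$ on $[0,c_\sigma]$.

For $\sigma\in(s_1,s_2)$, the function $v_\sigma=\max(w_{s_1},w_\sigma\mathbf 1_{[0,c_\sigma]})$ is a weak stationary subsolution on $(0,c)$, with the Neumann condition at $0$ and the Dirichlet condition at $c$. It lies between $w_{s_1}$ and $w_{s_2}$, and tends uniformly to $w_{s_1}$ as $\sigma\downarrow s_1$. The solution of this mixed problem issued from $v_\sigma$ increases uniformly to a steady state. The value of the limit at $0$ lies in $\Sigma\cap[\sigma,s_2]=\{s_2\}$, so the limit is $w_{s_2}$.

Start this solution at a small positive time and glue it to $\tilde w_{\tilde s}$ as in Step 3. We obtain an admissible trajectory that stays between $E(s_1,\tilde s)$ and $E(s_2,\tilde s)$, starts as close as we wish to the first, and converges to the second. Two applications of Proposition \ref{p:loc} finish the proof. \qed

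\section{Proof of Theorem \ref{th:time}}\label{s:time}

Here $f(s)=s\log^\alpha(1+s)$ and $g(z)=\log^\alpha(1+e^z)$. The function $g$ is positive and increasing, with $g(z)\sim z^\alpha$ and $g'(z)\to0$ at $+\infty$. The function $f$ is convex, because
\[
f''(s)=\frac{\alpha\log^{\alpha-2}(1+s)}{(1+s)^2}\big((2+s)\log(1+s)-(1-\alpha)s\big)\ge0 .
\]

\emph{Step 1: two ordinary differential equations.} For $\gamma>0$, let $z'=g(z)-\gamma$ with $z(0)=\log R+O(1)$, and let $\zeta'=g(\zeta)$ with $\zeta(0)$ fixed. For large $R$, these functions meet exactly once, at a level $Z$ and a time $T_\gamma(R)$ given by
\[
\int_{\zeta(0)}^{z(0)}\frac{d\sigma}g=\int_{z(0)}^Z\frac{\gamma\,d\sigma}{g(g-\gamma)},\qquad T_\gamma(R)=\int_{\zeta(0)}^Z\frac{d\sigma}g\sim\frac{Z^{1-\alpha}}{1-\alpha}.
\]
The first identity gives $Z^{1-2\alpha}\sim\frac{1-2\alpha}{(1-\alpha)\gamma}(\log R)^{1-\alpha}$ if $\alpha<\frac12$, and $\gamma\log Z\sim2\sqrt{\log R}$ if $\alpha=\frac12$. So $T_\gamma(R)$ has the asymptotics of the theorem with $\gamma$ in place of $\mu$, whatever the bounded terms in the initial values.

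\emph{Step 2: eigenfunctions.} Let $\chi_j\in C_c^\infty(\omega)$ be nonzero, nonnegative and increase to $\mathbf 1_\omega$. Let $\mu_j\in(0,\mu]$ and $\psi_j>0$ be the principal Neumann eigenvalue and $L^2$-normalized eigenfunction of $-\Delta+j\chi_j$. A subsequence of $(\psi_j)$ converges weakly in $H^1$ to some $\psi\ge0$ with $\|\psi\|_{L^2}=1$. Since $\int\chi_j\psi_j^2\le\mu/j$, the limit vanishes in $\omega$. Hence $\mu_j\to\mu$. Passing to the limit in the eigenvalue equation,
\begin{equation}\label{eq:psi}
\int_\Omega\nabla y\cdot\nabla\psi\le\mu\int_\Omega y\psi\qquad\text{for all }y\in H^1(\Omega),\ y\ge0 .
\end{equation}

\emph{Step 3: lower bound.} We follow Kaplan's argument \cite{Kap}. Let $y$ be an admissible trajectory issued from $R$, and let $M(t)=\int y(t)\psi/\int\psi$. By \eqref{eq:psi} and Jensen's inequality, $M'\ge f(M)-\mu M$. So $M\ge e^z$, where $z$ is as in Step 1 with $\gamma=\mu$ and $z(0)=\log R$. Also $\yf\le e^\zeta$, with $\zeta(0)=\log\max\yf(0)$. Therefore $\bar T(R,\yf)\ge T_\mu(R)$.

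\emph{Step 4: upper bound.} Fix $j$, rescale $\psi_j$ so that $\max\psi_j=1$, and use the feedback $u=-j\chi_jy$. Since $g$ is increasing, $y\le e^z\psi_j$, where now $\gamma=\mu_j$ and $z(0)=\log(R/\min\psi_j)$. Also $\yf\ge e^\zeta$, with $\zeta(0)=\log\min\yf(0)$. So the first time $t_R$ at which $y-\yf$ vanishes somewhere satisfies $t_R\le T_{\mu_j}(R)$. Moreover $t_R\to\infty$ as $R\to\infty$, because $y\ge Re^{-jt}$.

Let $P=y(t_R)$ and $Q=\yf(t_R)$. By Lemma \ref{l:osc}, applied with $G=-j\chi_jy$ and with $G=0$, both $\osc P$ and $\osc Q$ are bounded by some $H$ independent of $R$. We have $P\ge Q$ with equality at some point, so $\max P\le e^{2H}\min Q$. Take $\delta=\delta(H)$ from Proposition \ref{p:cap}. Then $\Phi_t^\delta P\le e^{z_1}$ and $\Phi_tQ\ge e^{z_2}$, where
\[
z_1'=g(z_1)-\delta,\quad z_1(0)=\log\max P,\qquad z_2'=g(z_2),\quad z_2(0)=\log\min Q .
\]
Now $z_2(0)\to\infty$ as $R\to\infty$, and $g'\to0$ at infinity. For large $R$ it follows that $(z_1-z_2)'\le-\delta/2$ as long as $0\le z_1-z_2\le2H$. Thus $\Phi_t^\delta P\le\Phi_tQ$ for $t\ge4H/\delta$, and Proposition \ref{p:cap} gives
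\[
\bar T(R,\yf)\le T_{\mu_j}(R)+4H/\delta+2 .
\]
Letting $R\to\infty$ and then $j\to\infty$ completes the proof. \qed

\section{Discussion and open problems}\label{s:disc}

Under (H1)--(H3), constrained controllability can fail only if the stationary comparison principle fails, or if the growth is so fast that the control can delay the state by only a finite time. The following questions remain open.

\medskip
\textbf{A fixed control region.} When \eqref{C} fails, Theorem \ref{th:main}(3) concerns small regions only, and a larger region may restore controllability. The proof of Theorem \ref{th:1d} uses the ordering of one-dimensional steady states. We do not have a criterion for a given $\omega$ and a given bounded target when $d\ge2$ or $n\ge2$.

\medskip
\textbf{Different growth rates.} The superlinear term in (H1) is the same in every equation, which keeps the components comparable. If the rates differ, the critical exponent may depend on the position of the controlled components in the coupling graph.

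\medskip
\textbf{Strong absorption.} Terms such as $-y^3$ are excluded by (H1). They impose upper bounds outside $\omega$ that do not depend on the control, so Lemma \ref{l:up} is no longer available. A criterion for such terms should also take upper barriers into account.

\medskip
\textbf{Non-cooperative systems.} The local controllability argument does not rely on the order structure, but Proposition \ref{p:cap} and condition \eqref{C} do. We do not know what should replace them for predator-prey or general mass-action kinetics.

\begin{thebibliography}{99}

\bibitem{AZ} E. Affili and E. Zuazua, Controllability of diffusive Lotka--Volterra strongly competitive systems under boundary constrained controls. arXiv:2508.00713.

\bibitem{BN} H. Berestycki and L. Nirenberg, On the method of moving planes and the sliding method. \emph{Bol. Soc. Brasil. Mat.} 22 (1991), 1--37.

\bibitem{CT} J.-M. Coron and E. Tr\'elat, Global steady-state controllability of one-dimensional semilinear heat equations. \emph{SIAM J. Control Optim.} 43 (2004), 549--569.

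\bibitem{FGGP} E. Fern\'andez-Cara, M. Gonz\'alez-Burgos, S. Guerrero and J.-P. Puel, Null controllability of the heat equation with boundary Fourier conditions: the linear case. \emph{ESAIM Control Optim. Calc. Var.} 12 (2006), 442--465.

\bibitem{FCZ} E. Fern\'andez-Cara and E. Zuazua, Null and approximate controllability for weakly blowing up semilinear heat equations. \emph{Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire} 17 (2000), 583--616.

\bibitem{FI} A. V. Fursikov and O. Yu. Imanuvilov, \emph{Controllability of Evolution Equations}. Lecture Notes Series 34, Seoul National University, 1996.

\bibitem{GT} M. Gonz\'alez-Burgos and L. de Teresa, Controllability results for cascade systems of $m$ coupled parabolic PDEs by one control force. \emph{Port. Math.} 67 (2010), 91--113.

\bibitem{Henry} D. Henry, \emph{Geometric Theory of Semilinear Parabolic Equations}. Lecture Notes in Math. 840, Springer, 1981.

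\bibitem{Kap} S. Kaplan, On the growth of solutions of quasi-linear parabolic equations. \emph{Comm. Pure Appl. Math.} 16 (1963), 305--330.

\bibitem{LB} K. Le Balc'h, Small-time global null-controllability of slightly superlinear heat equations beyond the $3/2$ barrier. arXiv:2612.28706.

\bibitem{LBS} K. Le Balc'h and P. Souplet, Blow-up for weakly superlinear heat equations and blow-up controllability of the linear heat equation. arXiv:2606.30279.

\bibitem{LM} P. Lissy and C. Moreau, State-constrained controllability of linear reaction-diffusion systems. \emph{ESAIM Control Optim. Calc. Var.} 27 (2021), article 70. Statement numbers refer to arXiv:2011.04165.

\bibitem{LTZ} J. Loh\'eac, E. Tr\'elat and E. Zuazua, Minimal controllability time for the heat equation under unilateral state or control constraints. \emph{Math. Models Methods Appl. Sci.} 27 (2017), 1587--1644.

\bibitem{MRZ} I. Mazari, D. Ruiz-Balet and E. Zuazua, Constrained control of gene-flow models. arXiv:2005.09236.

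\bibitem{NC} M. R. Nu\~nez-Ch\'avez, Controllability under positive constraints for quasilinear parabolic PDEs. arXiv:1912.01486.

\bibitem{PZ} D. Pighin and E. Zuazua, Controllability under positivity constraints of semilinear heat equations. \emph{Math. Control Relat. Fields} 8 (2018), 935--964.

\bibitem{PTZ} C. Pouchol, E. Tr\'elat and E. Zuazua, Phase portrait control for 1D monostable and bistable reaction-diffusion equations. \emph{Nonlinearity} 32 (2019), 884--909.

\bibitem{RZ} D. Ruiz-Balet and E. Zuazua, Control under constraints for multi-dimensional reaction-diffusion monostable and bistable equations. \emph{J. Math. Pures Appl.} 143 (2020), 345--375.

\bibitem{Smith} H. L. Smith, \emph{Monotone Dynamical Systems}. Math. Surveys Monogr. 41, American Mathematical Society, 1995.

\bibitem{TY} Q. Tao and Y. Yang, Small-time global boundary controllability of chemotaxis--fluid systems under nonnegativity constraints. arXiv:2611.39578.

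\end{thebibliography}

\end{document}
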